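\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{A short proof of uniform exponential stability for a viscous midpoint scheme with unbounded feedbacks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an exponentially stable system $\dot z=Az-BB^*z$, where $A$ is skew-adjoint with compact resolvent, $B$ may be unbounded, and the transfer function is bounded on a vertical line of the right half-plane. We give a short proof of a theorem of Balegh and Hajjej: the midpoint scheme with a suitable numerical viscosity is exponentially stable, uniformly for time steps in any bounded interval. The proof compares the midpoints of the viscous and inviscid schemes by one energy estimate. It uses no observability inequality.
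\end{abstract}

\section{Introduction}

Consider two real Hilbert spaces $X$ and $Y$, a skew-adjoint operator $A:D(A)\to X$ with compact resolvent, and $B\in\mathcal L(Y,D(A)')$, the dual being taken with pivot space $X$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norms and inner products of both $X$ and $Y$. As in \cite{BH}, we are given a well-posed damped system
\begin{equation}\label{sys}
\dot z=Az-BB^*z,\quad t\ge0,\qquad z(0)=z_0\in X,
\end{equation}
whose energy $E(t)=\frac12\|z(t)\|^2$ obeys, along classical solutions,
\begin{equation}\label{law}
\dot E(t)=-\|B^*z(t)\|^2,\qquad t\ge0.
\end{equation}
The unboundedness of $B$ is limited by the hypothesis of Ammari and Tucsnak \cite{AT}:

\medskip
\noindent(H)\quad For some $\beta>0$, the function $H(\lambda)=B^*(\lambda I-A)^{-1}B\in\mathcal L(Y)$ is bounded on the line $\operatorname{Re}\lambda=\beta$.
\medskip

\noindent The system is called exponentially stable if, for some $\mu,\nu>0$ and all solutions,
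\begin{equation}\label{exp}
E(t)\le\mu E(0)e^{-\nu t},\qquad t\ge0.
\end{equation}

The midpoint rule alone need not preserve \eqref{exp} uniformly in the time step $h=\Delta t$. The remedy of Ervedoza and Zuazua \cite{EZ} is to follow each midpoint step by a viscous one:
\begin{equation}\label{scheme}
\left\{
\begin{aligned}
\frac{\tilde z^{k+1}-z^k}{h}&=Am^k-BB^*m^k,\qquad m^k=\frac{z^k+\tilde z^{k+1}}2,\\
\frac{z^{k+1}-\tilde z^{k+1}}{h}&=h^2A^2z^{k+1},\qquad k\in\mathbb N,\\
z^0&=z_0.
\end{aligned}
\right.
\end{equation}
The discrete energy is $E^k=\frac12\|z^k\|^2$. We prove the following result, which is Theorem 1.1 of Balegh and Hajjej \cite{BH}.

\begin{teo}\label{main}
Suppose that \eqref{exp} and {\rm(H)} hold, and let $h_0>0$ be arbitrary. There are $\mu_0,\nu_0>0$ such that, for all $h\in(0,h_0]$ and all $z_0\in X$, the solution of \eqref{scheme} satisfies
\begin{equation}\label{goal}
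E^k\le\mu_0E^0e^{-\nu_0kh},\qquad k\in\mathbb N.
\end{equation}
\end{teo}

The bound on the time step is not written in the statement of \cite{BH}, although the proof there takes $h$ small. Some bound is necessary; see Remark \ref{large}.

The argument of \cite{BH} follows the one given in \cite{EZ} for bounded $B$. A resolvent estimate is used to invoke the discrete observability theorem of \cite{EZZ} for filtered data. A splitting into low and high frequencies and Gronwall's lemma then give observability of the undamped viscous scheme. Finally, a discrete input--output bound and the method of Haraux \cite{Ha} lead back to the damped scheme. Uniform observability also underlies the nonlinear results of \cite{APT}. For a related vanishing viscosity problem in continuous time, unbounded dampings are treated in \cite{Te} by a frequency domain method.

We need none of these steps, because we keep the feedback and remove the viscosity. Without viscosity the iterates may fail to decay uniformly, but their \emph{midpoints} are $O((kh)^{-1/2})$. This comes from the known fact that the Cayley transform preserves the Lyapunov equation; see \cite{GZ}, and \cite{Wa} for related decay rates. One energy estimate then shows that, if \eqref{scheme} dissipates little, its midpoints stay close to the inviscid ones. They therefore become small, and this is incompatible with small dissipation. Comparing two evolutions by an energy estimate is in the spirit of \cite{Ha}. What we add is the choice of the two sequences and of the multiplier in Lemma \ref{compare}.

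No intermediate result of \cite{BH} is used. In particular, we avoid a difficulty in the proofs of Lemmas 3.2 and 4.1 there. They treat the norm of $(I-\frac h2A)^{-1}:X\to D(A)$ as bounded independently of $h$, whereas it is of order $1/h$ when $A$ is unbounded.

Section 2 records the identities that we use. Section 3 contains two elementary estimates, and Section 4 the comparison lemma and the proof of the theorem. Examples are given in Section 5. Throughout, $0<h\le h_0$, and $C$ stands for various positive constants independent of $h$ and of the solution.

\section{Background and preliminaries}

We first spell out the meaning of \eqref{sys} and \eqref{law}. In these formulas and in (H), $A$ is extended by duality to an operator from $X$ to $D(A)'$. The operator $B^*\in\mathcal L(D(A),Y)$ is understood to be extended linearly to a subspace $Z\subset X$ containing $D(A)+(\beta I-A)^{-1}BY$; in the examples it is a trace. Well-posedness means that
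\[
Gy=Ay-BB^*y,\qquad D(G)=\{y\in Z:\ Ay-BB^*y\in X\},
\]
generates a $C_0$ semigroup $S(t)$ on $X$. The law \eqref{law} and the definition of $G$ give
\begin{equation}\label{G}
\ip{Gy}{y}=-\|B^*y\|^2,\qquad
\ip{Gy}{x}=-\ip{y}{Ax}-\ip{B^*y}{B^*x}
\end{equation}
for $y\in D(G)$ and $x\in D(A)$. Since $\ip{Ax}{x}=0$, it follows that
\begin{equation}\label{key}
\ip{Gy+Ax}{y+x}=-\|B^*y\|^2-\ip{B^*y}{B^*x}\le\tfrac14\|B^*x\|^2.
\end{equation}

Both $G$ and $A^2$ generate contraction semigroups, so $(I-\frac h2G)^{-1}$ and $(I-h^3A^2)^{-1}$ are contractions. Hence \eqref{scheme} has a unique solution, with $m^k\in D(G)$, $z^{k+1}\in D(A^2)$ and
\begin{equation}\label{mid}
z^k=(I-\tfrac h2G)m^k,\qquad
\tilde z^{k+1}=(I+\tfrac h2G)m^k=(I-h^3A^2)z^{k+1}.
\end{equation}
Taking squared norms in \eqref{mid}, we find the usual energy balance
\begin{equation}\label{diss}
d_k:=\|z^k\|^2-\|z^{k+1}\|^2
=2h\|B^*m^k\|^2+2h^3\|Az^{k+1}\|^2+h^6\|A^2z^{k+1}\|^2 .
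\end{equation}
In particular, $\|z^k\|$ is nonincreasing and $\|m^k\|\le\|z^k\|\le\|z_0\|$.

\section{Two uniform estimates}

Each assumption of Theorem \ref{main} is used once: (H) in the first lemma below, and \eqref{exp} in the second.

\subsection{A trace inequality}

The first lemma is a form of the known fact that (H) makes $B$ admissible; compare \cite{AT} and the criteria for diagonal semigroups in \cite[Chapter 5]{TW}. We prove it directly.

\begin{lem}\label{trace}
Under {\rm(H)} there is $K>0$ such that
\begin{equation}\label{tr}
h\|B^*x\|^2\le K\big(\|x\|^2+h^2\|Ax\|^2\big),\qquad x\in D(A),\quad 0<h\le h_0.
\end{equation}
\end{lem}

\begin{proof}
In this proof the spaces are complexified. Let $(\phi_j)$ be an orthonormal basis of $X$ with $A\phi_j=i\omega_j\phi_j$. Fix a unit vector $u\in Y$ and put $b_j=\ip{u}{B^*\phi_j}$, so that $(\lambda I-A)^{-1}Bu=\sum_j b_j(\lambda-i\omega_j)^{-1}\phi_j$. The difference of two such series converges in $D(A)$, where $B^*$ is continuous. Thus
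\[
\ip{(H(\lambda)-H(\beta))u}{u}=\sum_j|b_j|^2\Big(\frac1{\lambda-i\omega_j}-\frac1{\beta-i\omega_j}\Big).
\]
Taking real parts at $\lambda=\beta+in$, $n\in\mathbb Z$, we get
\[
\sum_j\frac{\beta|b_j|^2}{\beta^2+(n-\omega_j)^2}
\le2\sup_{\operatorname{Re}\lambda=\beta}\|H(\lambda)\|+\beta\|(\beta I-A)^{-1}B\|_{\mathcal L(Y,X)}^2 .
\]
Hence $\sum_{n\le|\omega_j|<n+1}|b_j|^2\le C$ for all $n\ge0$, with $C$ independent of $n$ and $u$, and so
\[
\sum_j\frac{|b_j|^2}{1+h^2\omega_j^2}\le\sum_{n\ge0}\frac{C}{1+h^2n^2}\le C\Big(1+\frac\pi{2h}\Big)\le\frac Kh .
\]
For $x=\sum_ja_j\phi_j\in D(A)$, the Cauchy--Schwarz inequality now gives
\[
|\ip{B^*x}{u}|^2=\Big|\sum_ja_j\overline{b_j}\Big|^2\le\frac Kh\sum_j(1+h^2\omega_j^2)|a_j|^2 .
\]
Taking the supremum over $u$ proves \eqref{tr}.
\end{proof}

\subsection{Decay of the inviscid midpoints}

The midpoints $y^k\in D(G)$ of the scheme without viscosity are determined by
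\begin{equation}\label{y}
(I-\tfrac h2G)y^0=z_0,\qquad (I-\tfrac h2G)y^{k+1}=(I+\tfrac h2G)y^k.
\end{equation}

\begin{lem}\label{inviscid}
Under \eqref{exp}, we have $\|y^k\|\le\|z_0\|$ and $kh\|y^k\|^2\le\frac\mu\nu\|z_0\|^2$ for all $k\in\mathbb N$.
\end{lem}

\begin{proof}
We have $\|y^0\|\le\|z_0\|$. Multiplying $y^{k+1}-y^k=\frac h2G(y^k+y^{k+1})$ by $y^k+y^{k+1}$ shows that $\|y^k\|$ is nonincreasing. Let $Q(x)=\int_0^\infty\|S(t)x\|^2dt$, so that $0\le Q(x)\le\frac\mu\nu\|x\|^2$. For $y\in D(G)$,
\[
Q(y-\tfrac h2Gy)-Q(y+\tfrac h2Gy)=-h\int_0^\infty\frac d{dt}\|S(t)y\|^2\,dt=h\|y\|^2.
\]
By \eqref{y}, these identities for $y=y^0,\dots,y^k$ telescope. Therefore
\[
kh\|y^k\|^2\le h\sum_{j=0}^k\|y^j\|^2\le Q(z_0).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}

The main step is to bound the effect of the viscosity on the midpoints by the dissipated energy.

\begin{lem}\label{compare}
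Assume \eqref{tr}. Let $\|z_0\|=1$, $n\ge1$ and $d=d_0+\dots+d_{n-1}$. Then
\[
\|m^k-y^k\|^2\le8\sqrt{nhd}+K(1+h_0)\,d,\qquad 0\le k\le n.
\]
\end{lem}

\begin{proof}
Put $x^k=h^2Az^{k+1}\in D(A)$. By \eqref{diss}, $\|x^k\|^2\le hd_k$ and $h^2\|Ax^k\|^2\le d_k$. Hence \eqref{tr} gives $h\|B^*x^k\|^2\le K(1+h_0)d_k$.

By \eqref{mid}, $(I-\frac h2G)m^{k+1}=(I+\frac h2G)m^k+hAx^k$. Subtracting \eqref{y}, we see that $e^k=m^k-y^k$ satisfies $e^0=0$ and
\[
e^{k+1}-e^k=h\,(G\bar e^k+Ax^k),\qquad\text{where }\bar e^k=\tfrac12(e^k+e^{k+1}).
\]
Multiply this by $2(\bar e^k+x^k)$ and use \eqref{key}:
\[
\|e^{k+1}\|^2-\|e^k\|^2+2\ip{e^{k+1}-e^k}{x^k}\le\tfrac h2\|B^*x^k\|^2 .
\]
Since $\|e^j\|\le\|m^j\|+\|y^j\|\le2$ for all $j$, we obtain
\[
\|e^{k+1}\|^2-\|e^k\|^2\le8\sqrt{hd_k}+K(1+h_0)\,d_k .
\]
It remains to sum and to use $\sum_{k<n}\sqrt{d_k}\le\sqrt{nd}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
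Set $T=4\mu/\nu$ and $N=\lceil T/h\rceil$, so that $T\le Nh\le T+h_0$. Let $\|z_0\|=1$ and
\[
d=d_0+\dots+d_{2N-1}=1-\|z^{2N}\|^2\in[0,1].
\]
We show that $d$ is bounded below independently of $h$ and $z_0$.

Choose $k\in\{N,\dots,2N-1\}$ with $d_k\le d/N\le hd/T$. Lemma \ref{inviscid} gives $\|y^k\|\le\frac12$, so Lemma \ref{compare} with $n=2N$ gives
\[
\|m^k\|\le\tfrac12+Cd^{1/4}.
\]
By \eqref{diss} and the choice of $k$, both $\|B^*m^k\|$ and $h\|Az^{k+1}\|$ are at most $\sqrt{d/T}$. By \eqref{tr}, it follows that $h\|B^*z^{k+1}\|\le C$. Using \eqref{mid} and \eqref{G}, we deduce that
\begin{align*}
1-d\le\|z^{k+1}\|^2
&\le\ip{(I-h^3A^2)z^{k+1}}{z^{k+1}}=\ip{(I+\tfrac h2G)m^k}{z^{k+1}}\\
&=\ip{m^k}{z^{k+1}}-\tfrac h2\ip{m^k}{Az^{k+1}}-\tfrac h2\ip{B^*m^k}{B^*z^{k+1}}\\
&\le\|m^k\|+C\sqrt d\le\tfrac12+Cd^{1/4}.
\end{align*}
As $d\le d^{1/4}$, this forces $d\ge c:=(2C+2)^{-4}$.

By homogeneity, $E^{2N}\le(1-c)E^0\le e^{-c}E^0$ for every $z_0\in X$. Iterating, and using that $E^k$ is nonincreasing, we get $E^k\le e^{-c\lfloor k/(2N)\rfloor}E^0$ for all $k\in\mathbb N$. This implies \eqref{goal} with $\mu_0=e^c$ and $\nu_0=c/(2T+2h_0)$.
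\end{proof}

\begin{rem}\label{general}
Hypothesis (H) and the compactness of the resolvent served only to obtain \eqref{tr}. The theorem therefore holds with \eqref{tr} in their place, and $\mu_0,\nu_0$ depend only on $\mu/\nu$, $K$ and $h_0$. For bounded $B$, the case treated in \cite{EZ}, inequality \eqref{tr} is immediate with $K=h_0\|B\|^2$.
\end{rem}

\begin{rem}\label{large}
If $X\ne\{0\}$, estimate \eqref{goal} cannot hold uniformly as $h\to\infty$. Indeed, let $z_0$ be a unit vector with $A^2z_0=-\omega^2z_0$. By \eqref{exp}, $m^0=\frac2h\int_0^\infty e^{-2t/h}S(t)z_0\,dt$ tends to $0$ as $h\to\infty$. Hence
\[
(1+h^3\omega^2)\ip{z^1}{z_0}=\ip{\tilde z^1}{z_0}=\ip{2m^0-z_0}{z_0}\longrightarrow-1,
\]
and $E^1$ is not exponentially small in $h$.
\end{rem}

\section{Applications}

We return to the three examples of \cite{BH}, quoting the properties of the continuous systems from the literature. In the first two, \eqref{tr} can be checked by hand, so the transfer function need not be computed. There, $\alpha>0$, $\xi=p/q\in(0,1)$ is an irreducible fraction with $p$ odd, and $|\cdot|_2$ is the norm of $L^2(0,1)$.

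\subsection{A string with pointwise damping}

The system
\[
u_{tt}-u_{xx}+\alpha u_t(\xi,t)\delta_\xi=0\quad\text{in }(0,1),\qquad u(0,t)=u_x(1,t)=0,
\]
has the form \eqref{sys} with $A(u,v)=(v,u'')$ and $B^*(u,v)=\sqrt\alpha\,v(\xi)$. The state space is $X=\{u\in H^1(0,1):u(0)=0\}\times L^2(0,1)$, with squared norm $|u'|_2^2+|v|_2^2$. The system is exponentially stable \cite{AHT,AT}. For $v\in H^1(0,1)$ with $v(0)=0$,
\begin{equation}\label{point}
h\,v(\xi)^2=2h\int_0^\xi vv'\,dx\le|v|_2^2+h^2|v'|_2^2 .
\end{equation}
So \eqref{tr} holds with $K=\alpha$, and Remark \ref{general} applies.

\begin{teo}
For $\alpha,\xi$ as above and any $h_0>0$, the scheme \eqref{scheme} for the damped string satisfies \eqref{goal} uniformly in $h\in(0,h_0]$.
\end{teo}

\subsection{An Euler--Bernoulli beam with pointwise damping}

For the system
\[
\left\{
\begin{aligned}
&u_{tt}+u_{xxxx}+\alpha u_t(\xi,t)\delta_\xi=0\quad\text{in }(0,1),\\
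&u(0,t)=u_{xx}(0,t)=u_x(1,t)=u_{xxx}(1,t)=0,
\end{aligned}
\right.
\]
take $A(u,v)=(v,-u'''')$ and the same $B^*$. Now $X=\{u\in H^2(0,1):u(0)=u'(1)=0\}\times L^2(0,1)$, with squared norm $|u''|_2^2+|v|_2^2$. Exponential stability is known from \cite{ATb,AT}. If $(u,v)\in D(A)$, then $v'(1)=0$, whence $|v'|_2\le|v''|_2$. Thus \eqref{point} again gives \eqref{tr} with $K=\alpha$.

\begin{teo}
For $\alpha,\xi$ as above and any $h_0>0$, the scheme \eqref{scheme} for the damped beam satisfies \eqref{goal} uniformly in $h\in(0,h_0]$.
\end{teo}

\subsection{The wave equation with Dirichlet feedback}

Let $\Omega$ be a smooth bounded domain with outer unit normal $\mathbf n$, let $\Gamma_0$ be a nonempty open part of $\partial\Omega$, and let $\Delta_D$ be the Dirichlet Laplacian. The system
\[
u_{tt}=\Delta u\ \text{ in }\Omega,\qquad
u=\partial_{\mathbf n}(-\Delta_D)^{-1}u_t\ \text{ on }\Gamma_0,\qquad
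u=0\ \text{ on }\partial\Omega\setminus\Gamma_0,
\]
has the form \eqref{sys} with $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $Y=L^2(\Gamma_0)$. We refer to \cite{Am} for (H) and for exponential stability, which requires a geometric condition on $\Gamma_0$. Theorem \ref{main} yields the following.

\begin{teo}
If $\Gamma_0$ is such that this system satisfies \eqref{exp}, then for any $h_0>0$ the corresponding scheme \eqref{scheme} satisfies \eqref{goal} uniformly in $h\in(0,h_0]$.
\end{teo}

\end{document}
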